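# How Much Can We Learn from $M$ Plausible Values?

Claude

*Autonomous unpublished manuscript*

An educational survey releases $M$ plausible values for each of $N$ persons who took a test of $n$ items. If the population model is wrong, the usual analysis has a bias of order $1/n$, however large $M$ is. We show that an analyst who has only the plausible values and the population model can estimate smooth functionals of the true ability distribution with error of order $N^{-1/2}+n^{-M}$. Neither the item responses nor the item response model is needed. We also show that this is the minimax rate: two surveys with the same population model can produce exactly the same distribution of $M$ plausible values while their mean abilities differ by order $n^{-M}$. Each plausible value is therefore worth exactly one power of the test length.

Key words: plausible values, item response theory, uncongenial imputation, $k$-statistics, minimax rate.

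## 1. Introduction

In an educational survey, a person with ability $\Theta$, drawn from an unknown density $f$, gives responses $\mathbf X$ to $n$ items according to an *item response theory* (IRT) model $P(\mathbf x\mid\theta)$. The institution that runs the survey chooses a population model, or prior, $g$. It releases $M$ *plausible values* (PVs; Mislevy, 1991), which are independent draws $\tilde\Theta_1,\dots,\tilde\Theta_M$ from the posterior

$$\pi(\theta)=g(\theta\mid\mathbf X)\propto P(\mathbf X\mid\theta)\,g(\theta).$$

A secondary analyst receives the PVs of $N$ independently sampled persons and wants to estimate $\int hf$, for instance a moment of ability.

Marsman, Maris, Bechger, and Glas (2016) asked what this analyst can learn when $g\ne f$. They showed that the marginal distribution of the PVs converges to $f$ as $n\to\infty$. Since tests cannot be lengthened at will, they also asked how accuracy can be improved for a given $n$, and they recommended a better prior. That remedy is not open to the secondary analyst. We show that the *joint* distribution of a person's PVs provides one that is.

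*Example 1.* Let $g=\mathcal N(0,1)$, $f=\mathcal N(\lambda,1)$ and $X\mid\theta\sim\mathcal N(\theta,1/(n-1))$. The posterior is $\mathcal N((1-1/n)X,\,1/n)$, so the average PV has bias $-\lambda/n$ for every $M$. Weighting each person's PVs in proportion to $f/g$ still leaves a bias of $-\lambda/(Mn)+O(n^{-2})$. However, $(\tilde\Theta_1-\tilde\Theta_2)^2/2$ has mean $1/n$. Two PVs thus reveal the amount of shrinkage, and with it $\lambda$.

In general the bias cannot be removed completely, and we determine how much of it can. For an analyst who knows $g$ but neither the responses nor the IRT model, the best attainable error is of order

$$\varepsilon=N^{-1/2}+n^{-M}. \tag{1}$$

The bias caused by a wrong population model is well documented (Mislevy, 1991; Schofield, Junker, Taylor, & Black, 2015; Jewsbury, Jia, & Gonzalez, 2024), and there are three existing approaches to correcting it. The first returns to the responses and the likelihood. With these, iterated corrections can make the bias exponentially small (Dhaene & Weidner, 2023; Beyhum, Dhaene, Pakel, & Weidner, 2026), but they are the inputs that PVs are meant to replace. The second gives the draws importance weights (Meng, 1994; Hogg, Myers, & Bovy, 2010). Its guarantees, and those of related bias corrections (Cui & Liu, 2025; Heinzel & Vitale, 2025), concern a growing number of draws. The third uses normal approximations to undo the shrinkage, as in Example 1 (see Jewsbury & Nydick, 2026, for item calibration). To our knowledge, neither the upper nor the lower bound in (1) was known for fixed $M\ge2$.

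We write $P_f$ and $P_g$ for the joint law of $(\Theta,\mathbf X,\tilde\Theta_1,\dots,\tilde\Theta_M)$ when $\Theta$ has density $f$ and $g$, respectively. The PVs are drawn from $\pi$ in both cases. Let $\kappa_k$ be the $k$-th cumulant of $\pi$, which is a function of $\mathbf X$.

**Definition.** Fix constants $A_2,A_3,\dots$ and $B_0,B_1,\dots$, all at least one. Let $\mathcal F$ be the set of positive, infinitely differentiable densities $q$ with

$$\int e^{\theta^2/B_0}q(\theta)\,\mathrm d\theta\le B_0,\qquad |(\ln q)^{(k)}(\theta)|\le B_k(1+|\theta|)^{B_k}\quad(k\ge1).$$

A survey, consisting of $g$, $f$ and an IRT model, is *$n$-regular* if

- (R1) $f,g\in\mathcal F$ and $\int (f/g)^{1/B_0}f\le B_0$;
- (R2) $(\mathbb E_g|\kappa_k|^p)^{1/p}\le A_p\,n^{1-k}$ for all integers $2\le k\le p$.

A function $h$ is *smooth* if $|h^{(k)}(\theta)|\le C_h(1+|\theta|)^{C_h}$ for $1\le k\le 2M$.

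With suitable constants, (R1) holds for any two finite normal mixtures, so $g$ need not be close to $f$. Throughout, $M$ is fixed. Constants $c,C>0$ and the bounds implied by $O_P$ may depend on $M$ and on the constants in the assumptions, but not on $N$, $n$ or the survey.

We first show that the usual IRT models satisfy (R2). We then construct weights that reduce the bias to order $n^{-M}$, and show that they can be estimated from the PVs. Next we prove the matching lower bound. The paper closes with implications for surveys and a discussion.

## 2. Standard IRT Models Are Regular

Write $\pi(u)=\int u\pi$, let $m$ be the posterior mean, and let $Y(\theta)=\theta-m$. We write $V=O_*(a)$ if $(\mathbb E_g|V|^p)^{1/p}\le C_p\,a$ for every $p$. By Hölder's inequality these orders multiply, and under (R1) the same moment bounds hold for $P_f$. By Jensen's inequality they are preserved by conditional expectation under $P_g$. In particular, $u(\Theta)=O_*(a)$ implies $\pi(|u|)=O_*(a)$. Under $P_g$, the variables $\Theta,\tilde\Theta_1,\dots,\tilde\Theta_M$ are independent draws from $\pi$ given $\mathbf X$, and each has density $g$. They and $m$ are therefore $O_*(1)$.

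Let $\operatorname{cum}(u_0,\dots,u_j)$ be the joint cumulant under $\pi$, and let $v^{[j]}$ stand for $j$ copies of $v$. The cumulant is multilinear and, for $j\geq1$, ignores additive constants. It is a combination of products of moments in which each argument occurs once. Hence

$$u_i(\Theta)=O_*(a_i)\text{ for all }i\quad\Longrightarrow\quad \operatorname{cum}(u_0,\dots,u_j)=O_*(a_0\cdots a_j). \tag{2}$$

We use two classical identities. The first is the recursion

$$\frac{\pi(uv^l)}{l!}=\sum_{i+j=l}\frac{\pi(v^i)}{i!}\,\frac{\operatorname{cum}(u,v^{[j]})}{j!}. \tag{3}$$

The second is due to Leonov and Shiryaev (1959). For disjoint groups of sizes $a_0,\dots,a_j\ge1$,

$$\operatorname{cum}(Y^{a_0},\dots,Y^{a_j})=\sum_{\mathcal P}\prod_{b\in\mathcal P}\kappa_{|b|}, \tag{4}$$

where $\mathcal P$ runs over the partitions of the union whose blocks connect all the groups. Since $\pi(Y)=0$, only partitions with all $|b|\ge2$ occur. A block merges at most $|b|$ connected components, so

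$$\sum_{b\in\mathcal P}(|b|-1)\ge j. \tag{5}$$

**Theorem 1.** *Let $g\in\mathcal F$. Let the test consist of $n$ locally independent items with finitely many categories, which may be selected by a booklet design or adaptively. Suppose that, for every item,*

- (I1) *$|\partial_\theta^k\ln P(x\mid\theta)|\le K_k$ for every category $x$ and every $k\ge1$;*
- (I2) *$\partial_\theta P(x\mid\theta)\ge K_0^{-1}e^{-K_0|\theta|}$ for the highest category $x$.*

*Then (R2) holds, with constants $A_p$ that depend only on the $B_k$ and $K_k$.*

These conditions cover the Rasch, two- and three-parameter logistic, and generalized partial credit models, with parameters in a compact set on which discriminations are positive and guessing is below one. Their category probabilities are ratios of non-negative sums of exponentials, which gives (I1), and (I2) follows by differentiation.

*Proof.* Let $L=\ln\pi$. By (I1), $|L^{(k)}(\theta)|\le nC_k(1+|\theta|)^{C_k}$ for $k\geq 1$. Integration by parts gives $\pi(L'u)=-\pi(u')$ when $u$ and $u'$ grow polynomially. Thus $\sup\pi\le\pi(|L'|)\le\{-\pi(L'')\}^{1/2}$, and $\mathbb E_g\sup\pi\le C\sqrt n$.

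We first bound the width of the posterior. The affinity $\sum_x\{P(x\mid\theta)P(x\mid\theta')\}^{1/2}$ of a single item is at most $1-\frac18\{P(x\mid\theta)-P(x\mid\theta')\}^2$ for any category $x$. Using (I2) and summing out the responses from last to first, we find that the affinity of the test satisfies

$$\alpha(\theta,\theta')\le\exp\{-\nu\min(1,|\theta-\theta'|^2)\},\qquad \nu=cn\,e^{-2K_0|\theta|}.$$

Since $\pi(\theta)\pi(\theta')/\sup\pi\le\{\pi(\theta)\pi(\theta')\}^{1/2}$,

$$\mathbb E_g\frac{|\Theta-\tilde\Theta_1|^{2p}}{\sup\pi}\le\iint|\theta-\theta'|^{2p}\sqrt{g(\theta)g(\theta')}\,\alpha(\theta,\theta')\,\mathrm d\theta'\mathrm d\theta\le Cn^{-p-1/2}.$$

For the last step, $g$ is bounded and $\int e^{C|\theta|}\sqrt g$ is bounded for each $C$. So the integral over $\theta'$ is at most $C(1+|\theta|)^{2p}\nu^{-p-1/2}\sqrt{g(\theta)}$, which integrates to the stated bound. The Cauchy–Schwarz inequality now gives $\mathbb E_g|\Theta-\tilde\Theta_1|^p\le Cn^{-p/2}$. Hence $Y(\Theta)=O_*(n^{-1/2})$ and $\kappa_k=O_*(n^{-k/2})$.

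Next we improve the exponent for $k\ge3$. From $\pi(L'Y^l)=-l\,\pi(Y^{l-1})$ and (3), we get $\operatorname{cum}(L',Y)=-1$ and $\operatorname{cum}(L',Y^{[k-1]})=0$. Expand $L'$ about $m$, with Taylor coefficients $\beta_a=O_*(n)$. By (2), the two identities become

$$1+\beta_1\kappa_2=O_*(n^{-1/2}),\qquad \beta_1\kappa_k+\sum_{a=2}^{2k-1}\beta_a\operatorname{cum}(Y^a,Y^{[k-1]})=O_*(n^{1-k}).$$

Multiplying the second by $\kappa_2$ and adding $\kappa_k$ gives

$$\kappa_k=O_*(n^{-1/2})\,\kappa_k+\sum_{a=2}^{2k-1}O_*(1)\operatorname{cum}(Y^a,Y^{[k-1]})+O_*(n^{-k}). \tag{6}$$

We claim that $\kappa_k=O_*(n^{-\min\{k-1,(k+t)/2\}})$ for all $k\ge2$ and all integers $t\ge0$. This is known for $t=0$ and for $k=2$. Assume it for $t$, and apply (4) to a cumulant in (6). If every block has exponent $|b|-1$, the total exponent is at least $k-1$ by (5). Otherwise one block has exponent $(|b|+t)/2$ and the others have at least $|b|/2$. The block sizes sum to at least $k+1$, so the total is at least $(k+1+t)/2$. The first term of (6) also gains $1/2$. This proves the claim for $t+1$, and $t=k-2$ gives (R2). □

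## 3. Weighting Reduces the Bias to Order $n^{-M}$

From now on the survey is $n$-regular. Central moments are sums of products of cumulants, and $\kappa_k=O_*(n^{-k/2})$ by (R2). Therefore

$$Y(\Theta)=O_*(n^{-1/2}),\qquad \tilde\Theta_l-\Theta=O_*(n^{-1/2}). \tag{7}$$

For $y\in\mathbb R^M$ and $j\le M$, let $\mathsf k_j(y)$ be the $k$-statistic of Fisher (1930). It is the symmetric polynomial, homogeneous of degree $j$, that is unbiased for the $j$-th cumulant under independent sampling. We have $\mathsf k_1(y)=\bar y$, and the other $\mathsf k_j$ are invariant under a common shift of the $y_l$. Define

$$w_l(y)=\frac{\partial}{\partial y_l}\sum_{j=1}^M\frac{\mathsf k_j(y)}{j!},\qquad l=1,\dots,M.$$

These weights are shift invariant and sum to one, but may be negative. For $M=2$ they are $\frac12\pm\frac12(y_1-y_2)$.

For a candidate density $q\in\mathcal F$, put $\rho_q=\ln(q/g)$ and

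$$\psi_q(h)=\sum_{l=1}^Mw_l\big(\rho_q(\tilde\Theta_1),\dots,\rho_q(\tilde\Theta_M)\big)\,h(\tilde\Theta_l).$$

Applying the unbiasedness of $\mathsf k_j$ to $\rho_q+sh$ and comparing coefficients of $s$ gives

$$\mathbb E(\psi_q(h)\mid\mathbf X)=\sum_{j=0}^{M-1}\frac{\operatorname{cum}(h,\rho_q^{[j]})}{j!}. \tag{8}$$

These are the first $M$ terms of the formal cumulant series for the posterior mean of $h$ under the prior $q$. Truncated series of this kind, with unbiased estimates of the cumulants, are used to compute free energies (Zwanzig, 1954; Park, Khalili-Araghi, Tajkhorshid, & Schulten, 2003). For PVs, each term gains a full power of $n$. The argument for this follows James and Mayne (1962).

**Lemma 1.** *If $u_0,\dots,u_j$ are smooth and $j\ge1$, then $\operatorname{cum}(u_0,\dots,u_j)=O_*(n^{-\min(j,M)})$.*

*Proof.* By Taylor's theorem and (7), $u_i-u_i(m)$ is a combination of $Y,\dots,Y^{2M-1}$ with $O_*(1)$ coefficients, plus a remainder that is $O_*(n^{-M})$ at $\Theta$. Expand the cumulant by multilinearity. Terms containing a remainder are $O_*(n^{-M})$ by (2). The others are $O_*(n^{-j})$ by (4), (5) and (R2). □

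**Theorem 2.** (Bias Theorem) *For smooth $h$,*

$$\big|\mathbb E_f\{\psi_f(h)-h(\Theta)\}\big|\le Cn^{-M},\qquad \mathbb E_f\{\psi_f(h)-h(\Theta)\}^2\le C/n.$$

*Proof.* We have $\psi_f(h)-h(\Theta)=\sum_lw_l\{h(\tilde\Theta_l)-h(\Theta)\}$ with $w_l=O_*(1)$, so the second bound follows from (7).

For the first, put $H=h-\pi(h)$ and $D=\rho_f-\pi(\rho_f)$. Both are $O_*(n^{-1/2})$ at $\Theta$. Let

$$a_i=\frac{\pi(D^i)}{i!},\qquad c_j=\frac{\operatorname{cum}(H,D^{[j]})}{j!},\qquad S=\sum_{j<M}c_j.$$

Then $a_i=O_*(n^{-i/2})$, $c_0=0$, and $c_j=O_*(n^{-\min(j,M)})$ by Lemma 1. Under $P_f$, the law of $\Theta$ given $\mathbf X$ is $\pi^*=e^D\pi/\pi(e^D)$. By (8), the bias equals $-\mathbb E_f\,\pi^*(H-S)$.

Let $E=\sum_{l<2M}D^l/l!$. Since $\pi(e^D)\ge1$ and $|e^D-E|\le D^{2M}(1+e^D)$,

$$|\pi^*(H-S)|\le|\pi((H-S)E)|+\pi(|H-S|D^{2M})+\pi^*(|H-S|D^{2M}).$$

The function $|H-S|D^{2M}$ is $O_*(n^{-M})$ at $\Theta$. Hence the last two terms have $P_f$-expectation at most $Cn^{-M}$. For the first term, (3) gives

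$$\pi((H-S)E)=\sum_{i+j<2M}a_ic_j-\sum_{i<2M,\ j<M}a_ic_j.$$

A product that does not cancel has either $j\ge M$, or $j<M$ and $i+j\ge2M$. In the second case $i/2+j\ge M$. In both cases the product is $O_*(n^{-M})$. □

## 4. Large Sample Properties of Weighted Plausible Values

The weights in Theorem 2 involve the unknown $f$. We remove this dependence by an iteration in the spirit of the EM algorithm for mixing distributions (Laird, 1978).

Let $\mathbb Q_q(h)$ be the average of $\psi_q(h)$ over the $N$ persons. Thus $\mathbb Q_q$ is a weighted empirical distribution of the PVs, and $\mathbb Q_g$ is the unweighted one. With $\varphi$ denoting the Fourier transform, define

$$d(\mu,\mu')=\int\frac{|\varphi_\mu(\omega)-\varphi_{\mu'}(\omega)|}{(1+|\omega|)^{2M+2}}\,\mathrm d\omega.$$

Start from $\hat f_0=g$. Let $\hat f_{t+1}$ minimize $d(q,\mathbb Q_{\hat f_t})$ over $q\in\mathcal F$ to within $1/N$; choosing it from a countable dense subset makes it measurable. Our estimators are

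$$\hat f=\hat f_{2M},\qquad\hat{\mathbb Q}=\mathbb Q_{\hat f}.$$

They use only the PVs, $g$ and the class $\mathcal F$. The next lemma shows that each step shrinks the error.

**Lemma 2.** *For smooth $h$ there is a function $W$ of $(\Theta,\tilde\Theta_1,\dots,\tilde\Theta_M)$, depending on $h$ only through $C_h$, such that $\mathbb E_fW\le C$ and*

$$|\psi_q(h)-\psi_f(h)|\le n^{-1/2}\,W\,\{d(q,f)+n^{-M}\}\qquad\text{for all }q\in\mathcal F.$$

*Proof.* Write $d=d(q,f)$ and fix $0<a<1$. For $q\in\mathcal F$, each ratio $q^{(k)}/q$ is polynomially bounded. Hence $\int|q^{(k)}|\le C_k$ and $|\varphi_q(\omega)|\le C_k(1+|\omega|)^{-k}$ for all $k$. Fourier inversion and Hölder's inequality give

$$\sup|q^{(k)}-f^{(k)}|\le d^{\,a}\Big(\int(1+|\omega|)^{\frac{k+a(2M+2)}{1-a}}|\varphi_q-\varphi_f|\,\mathrm d\omega\Big)^{1-a}\le C_{k,a}\,d^{\,a}. \tag{9}$$

Let $\Delta=\ln(q/f)$. The derivatives of $\ln q$ are fixed polynomials in the ratios $q^{(k)}/q$, and

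$$\frac{q^{(k)}}q-\frac{f^{(k)}}f=\frac1f\Big\{q^{(k)}-f^{(k)}+(f-q)\frac{q^{(k)}}q\Big\}.$$

Therefore, for $1\le k\le2M$,

$$|\Delta^{(k)}(\theta)|\le C(1+|\theta|)^C\min\{1,d^{\,a}/f(\theta)\}\le C(1+|\theta|)^C\min\{1,d^{\,a^2}f(\theta)^{-a}\}.$$

Choose $a^2=1-1/(2M)$, so that $n^{-1/2}d^{\,a^2}\le d+n^{-M}$ by Young's inequality. Expand $\Delta$ about $\Theta$ to degree $2M-1$. By (7), there is a $V=O_*(1)$, not depending on $q$, such that

$$|\Delta(\tilde\Theta_l)-\Delta(\Theta)|\le V\{n^{-1/2}d^{\,a^2}f(\Theta)^{-a}+n^{-M}\}\le V\{1+f(\Theta)^{-a}\}(d+n^{-M}).$$

Put $y_l=\rho_f(\tilde\Theta_l)-\rho_f(\Theta)$ and $z_l=\Delta(\tilde\Theta_l)-\Delta(\Theta)$. The weights are shift invariant and sum to one, so

$$\psi_q(h)-\psi_f(h)=\sum_l\{w_l(y+z)-w_l(y)\}\{h(\tilde\Theta_l)-h(\Theta)\}.$$

The $w_l$ are polynomials, and $y$ and $z$ are bounded by an $O_*(1)$ variable uniformly in $q$. The sum is thus at most $O_*(n^{-1/2})\max_l|z_l|$ in absolute value. This gives the inequality with $W=O_*(1)\{1+f(\Theta)^{-a}\}$. Finally, the tail condition in $\mathcal F$ bounds $\mathbb E_ff(\Theta)^{-b}=\int f^{1-b}$ for each $b\in(a,1)$, so $\mathbb E_fW\le C$ by Hölder's inequality. □

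**Theorem 3.** (Attainment Theorem) *Let $\bar h$ be the average of $h$ over the true abilities of the $N$ persons. For smooth $h$,*

$$\hat{\mathbb Q}(h)=\bar h+O_P\big((Nn)^{-1/2}+n^{-M}\big).$$

*Moreover, $\int|\hat f-f|=O_P(\varepsilon^{\,a})$ for every $0<a<1$.*

*Proof.* Persons are independent, so Theorem 2 gives

$$\mathbb E_f|\mathbb Q_f(h)-\bar h|\le C\{(Nn)^{-1/2}+n^{-M}\}, \tag{10}$$

and hence $\mathbb E_f|\mathbb Q_f(h)-\int hf|\le C\varepsilon$. The real and imaginary parts of $(1+|\omega|)^{-2M}e^{i\omega\theta}$ are smooth with $C_h=1$. Integrating over $\omega$ against $(1+|\omega|)^{-2}$ therefore gives $\mathbb E_f\,d(\mathbb Q_f,f)\le C\varepsilon$. In the same way, Lemma 2 gives

$$d(\mathbb Q_q,\mathbb Q_f)\le Cn^{-1/2}\,\bar W\,\{d(q,f)+n^{-M}\}$$

simultaneously for all $q\in\mathcal F$, where the sample average $\bar W$ is $O_P(1)$. Since $f\in\mathcal F$, the triangle inequality yields

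$$d(\hat f_{t+1},f)\le2\,d(\mathbb Q_{\hat f_t},f)+1/N\le O_P(\varepsilon)+O_P(n^{-1/2})\,d(\hat f_t,f).$$

As $d(g,f)\le C$, we have $d(\hat f,f)=O_P(\varepsilon)$ after $2M$ steps. Lemma 2 then gives $\hat{\mathbb Q}(h)-\mathbb Q_f(h)=O_P(n^{-1/2}\varepsilon)$, and the first claim follows from (10). The second follows from (9) and $\int|\hat f-f|\le\sup|\hat f-f|^a\int(\hat f+f)^{1-a}$, because $a<1$ is arbitrary. □

## 5. No Estimator Does Better

A lower bound requires two surveys with different populations and the same PVs. Matching the PVs alone is easy, because $M$ Bernoulli draws reveal only $M$ moments of a random success probability (see Teicher, 1963). The difficulty is that both families of posteriors must arise by Bayes' rule from *one* prior. We first match a single Bernoulli variable, and then build the common prior by a telescoping argument.

**Lemma 3.** *For $n\ge n_0(M)$ there are a number $\delta\in[cn^{-M},1]$ and finitely supported distributions $\tau_0,\tau_1$ on $[\frac13,\frac23]$ with the same first $M$ moments, such that the following holds. If $\lambda_0=1$, $\lambda_1=1+\delta$, and $p_j$ is the mean of*

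$$\mu_j(\mathrm dt)\propto\frac{\tau_j(\mathrm dt)}{1-t+te^{\lambda_j/n}},$$

*then $\operatorname{logit}p_1-\operatorname{logit}p_0=\delta$.*

*Proof.* Let $s=1/(3M+3)$. For $0\le i\le M+1$, place mass $2^{-M}\binom{M+1}i$ at $\frac13+is$, in $\tau_0$ if $i$ is even and in $\tau_1$ if $i$ is odd. By the mean value theorem for finite differences,

$$\int u\,\mathrm d(\tau_0-\tau_1)=2^{-M}(-s)^{M+1}u^{(M+1)}(\zeta)\quad\text{for some }\zeta\in[\tfrac13,\tfrac23]. \tag{11}$$

So the first $M$ moments agree.

For $\lambda\in[1,2]$, put $\beta=e^{\lambda/n}-1$ and $I_j=\int(1+\beta t)^{-1}\tau_j(\mathrm dt)$. Let $p_j(\lambda)$ be the mean of $\tau_j(\mathrm dt)/\{I_j(1+\beta t)\}$. Then $1+\beta p_j(\lambda)=1/I_j$, and so

$$p_1(\lambda)-p_0(\lambda)=\frac{I_0-I_1}{\beta I_0I_1}.$$

By (11), $I_0-I_1$ lies between $c\beta^{M+1}$ and $C\beta^{M+1}$. Hence $\gamma=\operatorname{logit}p_1(1)-\operatorname{logit}p_0(1)$ lies between $cn^{-M}$ and $Cn^{-M}$. The derivative of $\operatorname{logit}p_1(\lambda)$ is $O(1/n)$, so

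$$\operatorname{logit}p_1(1+\delta)-\operatorname{logit}p_0(1)-\delta=\gamma-\delta+O(\delta/n).$$

For large $n$ this is positive at $\delta=\gamma/2$ and negative at $\delta=2\gamma$. It vanishes in between. □

We call an item *monotone* if the probability of reaching any given category is non-decreasing in ability.

**Theorem 4.** (Non-Identification Theorem) *Let the constants $A_p$ and $B_k$ be large enough, independently of $M$. For $n\ge n_0(M)$ there are two $n$-regular surveys with the same prior $g$ such that $(\tilde\Theta_1,\dots,\tilde\Theta_M)$ has exactly the same distribution in both, while the mean abilities differ by at least $cn^{-M}$. Both tests can be taken to be adaptive tests of at most $2n+1$ monotone items, each with average Fisher information at most $5/4$ under $P_g$.*

*Proof.* Take $\delta,\lambda_j,\tau_j,\mu_j$ and $p_j$ from Lemma 3.

*The prior.* Let $\xi_{ki}$, for $0\le k\le n$ and $1\le i\le n$, be independent Bernoulli variables. Those in row $k$ have logit $\operatorname{logit}p_0+k\delta/n$. By Lemma 3, row $0$ has success probability $p_0$ and row $n$ has success probability $p_1$. With an independent standard normal $G$, let $g$ be the density of

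$$\Theta=\frac1n\sum_{k,i}\xi_{ki}-b_n+\frac G{\sqrt n},$$

where the constant $b_n$ makes the mean zero.

*The tests.* In survey $0$ we call row $0$ hidden, and in survey $1$ we call row $n$ hidden. For each variable $\xi$ in the hidden row of survey $j$, independently generate a signal $T$ such that $T\sim\mu_j$ and $P(\xi=1\mid T)=T$. This is possible because $\mu_j$ has mean $p_j$. The response $\mathbf X$ consists of the $n$ visible rows and the signals $T_1,\dots,T_n$. The IRT model is the conditional law of $\mathbf X$ given $\Theta$.

If $S$ is the sum of the visible rows, the PVs are

$$\tilde\Theta_l=\frac1n\Big(S+\sum_{i=1}^n\eta_{il}\Big)-b_n+\frac{G_l}{\sqrt n}. \tag{12}$$

Given $\mathbf X$, the $\eta_{il}$ are Bernoulli with probability $T_i$, the $G_l$ are standard normal, and all are independent. Cumulants add over independent terms, so $|\kappa_k|\le C_kn^{1-k}$ for every response and every $k\ge2$. This is (R2).

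*The populations.* Let $f_\lambda(\theta)\propto e^{\lambda\theta}g(\theta)$, and give survey $j$ the population $f_{\lambda_j}$. Appendix 1 verifies (R1) for all $\lambda\in[1,2]$. Weighting the joint law of all the variables above by $e^{\lambda\Theta}$ changes the density of $\Theta$ to $f_\lambda$ and leaves the IRT model unchanged. It keeps the $\xi_{ki}$, each with its signal if it has one, independent, and it adds $\lambda/n$ to every logit.

*The PVs agree.* After this weighting, the logits of the visible rows exceed $\operatorname{logit}p_0$ by

$$\frac{k\delta+1}n\quad(1\le k\le n)\ \text{ in survey 0},\qquad\frac{k\delta+1+\delta}n\quad(0\le k\le n-1)\ \text{ in survey 1}.$$

These lists coincide, so $S$ has the same law in both surveys. The signals are independent of $S$ and of each other. Their law is proportional to $(1-t+te^{\lambda_j/n})\mu_j(\mathrm dt)$, and so equals $\tau_j$. A pattern $(\eta_{i1},\dots,\eta_{iM})$ with $r$ ones thus has probability $\int t^r(1-t)^{M-r}\tau_j(\mathrm dt)$, which does not depend on $j$. By (12), the PVs have the same joint law in both surveys.

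*The means differ.* For $|\lambda|\le n$ all logits lie in $[-2,3]$. Hence, for $n\ge2$,

$$c\le\operatorname{Var}(f_\lambda)\le1, \tag{13}$$

with $c$ an absolute constant. This variance is the derivative of the mean of $f_\lambda$ with respect to $\lambda$. The two means therefore differ by at least $c\delta$, which is of order at least $n^{-M}$.

Appendix 2 proves the statement about the items. □

Theorems 3 and 4 together give the main result.

**Theorem 5.** (Rate Theorem) *Fix $M\ge1$, and let the constants be as in Theorem 4.*

*(a) For every smooth $h$, $\hat{\mathbb Q}(h)-\int hf=O_P(N^{-1/2}+n^{-M})$, uniformly over $n$-regular surveys.*

*(b) Let $n\ge n_0(M)$ and $N\ge1$. For every estimator $\hat\mu$ computed from the PVs, $g$ and $n$, there is an $n$-regular survey in which*

$$P_f\Big(\big|\hat\mu-\textstyle\int\theta f(\theta)\,\mathrm d\theta\big|\ge c\,(N^{-1/2}+n^{-M})\Big)\ge\frac14 .$$

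*Proof.* Part (a) follows from Theorem 3, since $\bar h-\int hf=O_P(N^{-1/2})$.

For (b), suppose that two surveys share $g$ and that the laws of their data are within total variation distance $\frac12$. Then, in one of them, $\hat\mu$ errs by at least half the difference of the means with probability at least $\frac14$. Theorem 4 gives such a pair with difference $cn^{-M}$.

For a second pair, use the test of survey $0$ with $f_1$ and $f_{1+N^{-1/2}}$. By (13), the means differ by at least $cN^{-1/2}$, and the Kullback–Leibler divergence between the laws of the $N$ abilities is at most $\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$, and passing to PVs cannot increase it. Take the pair with the larger difference. □

## 6. Implications

### 6.1. How long must the test be?

The unweighted analysis needs $n$ to be large compared with $\sqrt N$, as Example 1 shows. With weights, $N=o(n^{2M})$ suffices. By Theorem 3, $\hat{\mathbb Q}(h)$ then differs by $o_P(N^{-1/2})$ from the estimate based on the true abilities. The usual normal interval, with variance $\{\hat{\mathbb Q}(h^2)-\hat{\mathbb Q}(h)^2\}/N$, is thus asymptotically valid for fixed $f$ and non-constant $h$. If instead $N/n^{2M}\to\infty$, no estimator is uniformly $\sqrt N$-consistent.

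The critical test length is therefore of order $N^{1/(2M)}$. The unweighted PV distribution attains the optimal rate when $M=1$, but not for any larger $M$.

### 6.2. Publish the population model

Our estimator can do without the IRT model, but it needs $g$. No method avoids this.

*Example 2.* For $\lambda\in\{0,1\}$, define a prior and a test by letting $X\sim\mathcal N(-\lambda(1-1/n),\,1-1/n)$ and $\Theta\mid X\sim\mathcal N(X,1/n)$. Take $f\propto e^{\lambda\theta}g$, which is $\mathcal N(\lambda/n,1)$. Under $P_f$ we have $X\sim\mathcal N(0,1-1/n)$, and the PVs are drawn from $\mathcal N(X,1/n)$. Their joint law does not depend on $\lambda$, for any $M$. Without $g$, an error of order $1/n$ is unavoidable.

### 6.3. Can omitted covariates be handled?

For a grouping variable such as sex, Theorem 3 can be applied within each group. Group differences are then recovered at the rate (1), with $N$ the size of the smaller group, whether or not the variable was in the population model.

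More generally, let $\mathbf Z$ collect the analyst's variables, including those on which $g$ conditions, and let $\mathbf X$ be independent of $\mathbf Z$ given $\Theta$. Suppose the analyst has a correct model $f_\beta(\theta\mid\mathbf z)$ and a complete-data estimating function $h_\beta(\theta,\mathbf z)$, and that our conditions hold uniformly in $\mathbf z$. Compute each person's weights from $\ln\{f_\beta(\theta\mid\mathbf z)/g(\theta\mid\mathbf z)\}$, and apply Theorem 2 given $\mathbf Z$. At the true $\beta$, the weighted estimating equation differs from the complete-data equation by $O_P((Nn)^{-1/2}+n^{-M})$. This holds whether ability is an outcome or, as in Schofield et al. (2015), a predictor.

## 7. Discussion

Multiple PVs are released so that analysts can assess imputation variance. We have shown that they also carry information about the bias of the population model, and that $M$ of them determine the population to order exactly $n^{-M}$.

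The results have limits. They concern a unidimensional ability, simple random sampling, and PVs drawn with one fixed prior and a correct IRT model. The constants depend on $M$, and high-order $k$-statistics are noisy, so the theorems do not say how many terms are best for a given short test. The projection onto $\mathcal F$ serves to establish the rate, and we have not studied its computation.

Finally, the upper bound covers the standard parametric models, whereas the lower bound uses a specially constructed prior and adaptive tests with nonparametric items. It does not constrain an analyst who knows the items or their parametric family. Whether it persists among non-adaptive tests remains open.

## Appendix 1: The densities in Theorem 4

We verify (R1) for $g$ and $f_\lambda$, $\lambda\in[1,2]$, with absolute constants and for large $n$. Hoeffding's lemma gives $\int e^{z\theta}g\le e^{z^2}$ for all $z$, and Jensen's inequality gives $f_\lambda\le e^{\lambda\theta}g$. The integral conditions follow. Since $\ln f_\lambda-\ln g$ is affine, it remains to bound $(\ln g)^{(k)}(\theta)$.

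Suppose that $|\theta|\ge\sqrt n$. For some $a_s>0$,

$$\ln g(\theta)=-\frac n2(\theta+b_n)^2+\ln\sum_{s=0}^{n(n+1)}a_se^{s\theta},\qquad 0\le b_n\le n+1.$$

The derivatives of the last term are cumulants of a variable bounded by $2n^2$. Hence $|(\ln g)^{(k)}(\theta)|\le C_k(n^{2k}+n|\theta|)\le 2C_k|\theta|^{4k}$.

Suppose that $|\theta|<\sqrt n$. By (13), there is a $z$ with $|z|\le|\theta|/c\le n$ such that $f_z$ has mean $\theta$. In the characteristic function of $f_z$, each of the $n(n+1)$ Bernoulli factors has squared modulus $1-4p(1-p)\sin^2(\omega/2n)$, with $p$ bounded away from $0$ and $1$. Using these factors for $|\omega|\le3n$ and the normal factor otherwise, we get

$$|\varphi_{f_z}(\omega)|\le e^{-c\omega^2}+e^{-|\omega|}.$$

By Fourier inversion, every derivative of $f_z$ is uniformly bounded. By Lyapunov's central limit theorem, for each $\omega$ the centered characteristic function differs from $e^{-\operatorname{Var}(f_z)\omega^2/2}$ by $o(1)$, uniformly in $z$. Dominated convergence and (13) then give $f_z(\theta)\ge\frac13$ for large $n$. The derivatives of $\ln f_z$ at $\theta$ are thus bounded, and $|(\ln g)^{(k)}(\theta)|\le C_k+|z|\le C_k+|\theta|/c$.

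## Appendix 2: The items in Theorem 4

Reveal the visible $\xi_{ki}$ in consecutive blocks, recording only each block's sum, and then reveal the signals one at a time. The posterior (12) is unchanged. Each step is an item whose response probabilities are the conditional probabilities given $\theta$ and the earlier responses, so this is an adaptive test.

*Monotonicity.* Given the earlier responses, the unrevealed Bernoulli variables are independent under $P_g$. Let $U$ be the sum of some of them. Let $a_u$ be the probability function of the sum of the rest, and let $\phi_n$ be the $\mathcal N(0,1/n)$ density. Writing $y$ for $\theta$ minus a known constant, the conditional probability that $U=s$ is proportional, as a function of $s$, to $P(U=s)\,v(y-s/n)$, where

$$v(y-s/n)=\sum_u\phi_n(y-u/n)\,a_{u-s}.$$

The sequence $a_u$ is log-concave, so both kernels in this sum are totally positive of order two. This property is preserved by composition of kernels (Karlin, 1968). Thus $U$ has a monotone likelihood ratio in $\theta$, and each block is a monotone item. A signal depends on $\theta$ only through its own $\xi$, and is stochastically larger when $\xi=1$. It is therefore monotone as well.

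*Information.* The function $\ln v(y)+ny^2/2$ is convex. Hence the logit of a single $\xi$, which is $\ln v(y-1/n)-\ln v(y)$ plus a constant, has slope at most one, and the slope is non-negative by monotonicity. A single $\xi$, or a signal, thus carries Fisher information at most $\frac14$.

The average information of the whole test under $P_g$ is $\mathbb E_g\pi(L'^2)-\int g'^2/g$, where $L=\ln\pi$. This is at most $n$, because $\pi$ is a convolution with $\phi_n$. Information adds over successive items, and a block's sum is sufficient for the block. Close each block as soon as its average information reaches one. This produces at most $n+1$ blocks, each with average information at most $\frac54$. With the $n$ signals, there are at most $2n+1$ items.
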